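# The Exact Time to Personalize: Instance-Optimal Federated Representation Learning with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Personalized federated learning* trains a common representation on clients that differ in both their data and their speed. Existing straggler-resilient guarantees assume that the fast clients already cover the representation, which excludes the case where slow clients hold something that the others lack. We treat this case in the Gaussian linear model, for arbitrary heads and arbitrary speeds. We show that one $k\times k$ fixed-point equation gives the best possible error of every client, including the leading constant. No algorithm can beat it, even with access to all raw data and all true heads. A polynomial-time federated algorithm that does not know the heads attains it for all clients at once, provided that batches have size $\tilde\Omega(k)$ and the number of clients is small compared with the dimension divided by the squared error. For noiseless labels and any number of clients, each client has a sharp personalization time, determined by the matroid of the heads weighted by the speeds.

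## 1 Introduction

Federated learning has to cope with *data heterogeneity*, since clients need different models, and with *system heterogeneity*, since they work at different speeds. Tziotis, Shen, Pedarsani, Hassani and Mokhtari [1] address both with `SRPFL`. Their method learns a shared representation from the fastest clients and then repeatedly doubles the number of participants. They obtain a logarithmic speedup and argue that favoring fast clients costs no accuracy.

Their analysis requires every sufficiently large group of clients to span the whole representation. Stragglers are then replaceable by assumption. If instead the slow devices belong to a distinct population, basic questions remain. How long must a given client wait for a good model? Which other clients determine that time? Does serving one client as early as possible delay another?

We answer these questions for the linear representation model. Let client $i$ have head $w_i\in\mathbb R^k$, and suppose it has taken in $n_i$ samples of dimension $d$ with noise variance $\sigma^2$. The central object is the positive definite solution $Q$ of

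$$
Q^{-1}=I_k+\frac1d\sum_{i=1}^M\frac{n_i\,w_iw_i^\top}{\sigma^2+w_i^\top Qw_i}. \tag{1}
$$

Our contributions are the following.

1. **Exact Error Law.** Up to factors $1\pm\epsilon$ in the error and in the sample counts, no algorithm gives client $j$ an error below $w_j^\top Qw_j$. This holds for each fixed collection of heads and speeds.

2. **`LNRep` Algorithm.** One federated algorithm attains this bound for all clients simultaneously, under the conditions of Theorem 4.2. Fairness therefore costs no speed. The algorithm uses polylogarithmically many rounds and needs no warm start.

3. **Sharp Personalization Times.** With noiseless labels, client $j$ passes from constant error to arbitrarily small error at time $d/\rho_j$, where $\rho_j$ is the strength of its head in the speed-weighted matroid of all heads. The threshold depends on the heads only through their linear dependencies.

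### 1.1 Related Work

**Data heterogeneity.** Shared linear representations can be learned by moment methods and alternating schemes when the heads are diverse [2, 3, 4], and a near-optimal first-order method is given in [5]. Niu et al. [6] allow unequal sample sizes and determine the minimax rate of subspace estimation for well-conditioned heads. Cai, Chakraborty and Kpotufe [7] remove the condition number from that rate for equal sample sizes. Other works choose the sources, either to balance the population [8] or to serve one target task [9]. These results control one scalar loss up to constants or logarithms. Our bounds control the error in every direction, on each instance, with the sharp constant, and they remain sharp as the noise vanishes.

**System heterogeneity.** Doubling the set of participants was proposed for homogeneous data in [10] and adapted to shared representations in [1]. Optimal time complexities for stochastic optimization of a single model with unequal workers appear in [11]. To our knowledge, the time needed by an individual client in a personalized system has not been determined before.

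**Techniques.** Equations of the form (1) are classical limits for linear multiuser receivers with known channels [12, 13], and their comparison principle goes back to Yates [14]. We need a finite-sample version that is uniform in the conditioning and the noise, and an algorithm that attains it with unknown heads. Our reuse of samples follows the idea of approximate message passing and its Gaussian conditioning analysis [15, 16, 17]; a related query decomposition is used in [18]. Lemma A.4 exploits the asymmetry between left and right singular vectors studied in [19]. As $\sigma\to0$, (1) becomes a regularized form of Tyler's equation [20], whose degeneration is governed by subspaces that carry excess weight [21, 22]. The numbers $\rho_j$ are the densities in the principal partition of a weighted matroid [23].

## 2 Problem Formulation and Setup

**Shared Representation.** There are $M$ clients. Client $i$ observes independent samples

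$$
y=x^\top\theta_i+\sigma z,\qquad \theta_i=B^*w_i,\qquad (x,z)\sim N(0,I_{d+1}).
$$

The heads $w_i\in\mathbb R^k$ are arbitrary vectors of norm at most $R$. They need not span $\mathbb R^k$.

Fix $\epsilon\in(0,1/10]$ and put $\eta=c_0\epsilon$, where $c_0$ is a small absolute constant. The representation belongs to

$$
\mathcal B=\{B\in\mathbb R^{d\times k}:\|B^\top B-I_k\|\le\eta\},
$$

which contains all matrices with orthonormal columns. Both our upper and our lower bound use this class. Unlabeled matrix norms are operator norms.

**Error Matrix.** For a subspace $V\subseteq\mathbb R^d$, let $P_V$ be its orthogonal projector and let $P_V^\perp=I-P_V$. We identify a matrix with its column space where convenient. Define

$$
\mathcal E(V)=B^{*\top}P_V^\perp B^*.
$$

Then $w_j^\top\mathcal E(V)w_j$ is the excess risk of the best model for client $j$ in $V$. Lemma A.2 bounds the additional cost of fitting the head. If $\dim V=k$, then $\|\mathcal E(V)\|$ is the squared principal angle distance used in [1], up to a factor $1\pm\eta$.

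**System Heterogeneity Model.** By a deadline $T$, client $i$ can take in $n_i=n_i(T)$ samples. These *budgets* may be random and may depend on the heads in any way. They are independent of $B^*$ and of the samples, and we condition on them. Constant speeds $s_i$ give $n_i=\lfloor s_iT\rfloor$. We write $n_{\rm tot}=\sum_i n_i\ge1$.

We denote the solution of (1) by $Q(n,\sigma)$, also for real budgets. Lemma A.1 shows that it is well defined and that $Q(n,0):=\lim_{\sigma\downarrow0}Q(n,\sigma)$ exists.

## 3 Loss-Normalized Representation Learning

A client's gradient is noisy in proportion to its current loss. `LNRep` therefore rescales each upload so that all uploads have the same noise level. As a client's loss falls, its weight grows, which can let other clients make progress. Equation (1) is the equilibrium of this process.

The algorithm takes $k$, $R$, $\sigma>0$, $\epsilon$ and the budgets as input. With sufficiently large absolute constants $C_1\ll C_2$, set

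$$
\ell=\log\frac{n_{\rm tot}(2+R^2/\sigma^2)}{\eta},\qquad
L=\Big\lceil\frac2\epsilon\log\Big(2+\frac{2R^2}{\sigma^2}\Big)\Big\rceil,\qquad
M_0=\Big\lfloor\frac{\eta^5d}{\ell^2}\Big\rfloor,
$$

$$
K=\lceil C_1\ell^2\rceil,\qquad
b=\Big\lceil\frac{C_2k\ell^2}{\eta^7}\Big\rceil,\qquad
p_i=\lfloor(1-2\eta)n_i\rfloor,\qquad
q_i=\Big\lfloor\frac{\eta n_i}{2L}\Big\rfloor .
$$

Note that $L\le\ell/\eta$. Each client reserves a *main batch* $(X,y)$ of $p_i$ samples. In round $t$ of the main stage, an active client receives $\hat B^t$ and performs two updates.

*Client Head Update.* The client computes the least squares fit $\hat\theta^t$ in the span of $\hat B^t$, using $q_i$ fresh samples.

*Client Representation Update.* The client draws another fresh batch $(X',y')$ of size $q_i$. It applies Gram–Schmidt to each of the sequences

$$
(y-X\hat\theta^s)_{s=0}^t\qquad\text{and}\qquad(y'-X'\hat\theta^s)_{s=0}^t,
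$$

skipping dependent vectors. Let $O$ and $O'$ be the resulting matrices with orthonormal columns. The client uploads

$$
g_i^t=\frac{\sqrt{p_i}\,\hat\theta^t+X^\top O\hat\beta}{\|\hat\beta\|},
\qquad\text{where}\qquad
\hat\beta=\frac{O'^\top(y'-X'\hat\theta^t)}{\sqrt{q_i}}. \tag{2}
$$

Thus the client reads the coordinates of its residual on a small fresh batch and rebuilds that residual on the main batch. This removes the bias caused by reusing the main batch.

**Algorithm 1 (`LNRep`).**

1. **Screening.** Set $V=\{0\}$, $\mathcal A=\{i:n_i>0\}$ and $\mathcal R=\emptyset$. While $|\mathcal A|>M_0$, and for at most $K$ rounds:
   - Each $i\in\mathcal A$ fits $\hat\theta_i\in V$ by least squares on $b$ fresh samples, with design $\tilde X$ and residual vector $\nu$.
   - If $\|\nu\|^2\le(1+\eta^2)\sigma^2b$, the client keeps $\hat\theta_i$ and moves from $\mathcal A$ to the retired set $\mathcal R$. Otherwise it uploads $\tilde X^\top\nu/\|\nu\|$.
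   - The server adds the top $k$ left singular vectors of the uploads to $V$.
2. **Compression.** Each $i\in\mathcal R$ uploads
$$
\frac{\sqrt{n_i}}{\sigma}\Big(\hat\theta_i+\frac1{p_i}X^\top(y-X\hat\theta_i)\Big),
$$
together with the analogous vector for a fresh batch of size $\lfloor\eta n_i\rfloor$. These vectors form the columns of matrices $G$ and $G'$. The server stores $Y_0=GZ$, where $Z$ holds the top $\min\{k,|\mathcal R|\}$ right singular vectors of $G'$.
3. **Main stage.** Start from any $k$-dimensional $\hat B^0$. For $t=0,\dots,L-1$, the clients in $\mathcal A$ upload (2). The server lets $\hat B^{t+1}$ be the top $k$ left singular vectors of $[\,Y_0,\ (g_i^t)_{i\in\mathcal A}\,]$, completed arbitrarily if there are fewer than $k$ columns.

The output is $\hat B=\hat B^L$.

*Remark 3.1.* If $M\le M_0$, only the main stage runs. Otherwise the set of participants shrinks over time, and clients leave according to their loss. In `SRPFL` the set grows, and clients join according to their speed.

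## 4 Theoretical Results

We first specify how time is charged. We then give the contraction inequality for `LNRep`, the matching lower bound, and the resulting personalization times.

**Assumption 4.1** (Dimension and batch size). Let $m_0=C_3k\ell^4/\eta^8$ for an absolute constant $C_3\gg C_1C_2$. Then $d\ge m_0$, and each $n_i$ is either zero or at least $m_0$.

A client with a smaller positive budget can be left out, and the upper bound then holds with that budget set to zero. We have not optimized the powers of $\ell$ and $\eta$.

**Wall Clock Time.** Our clock charges for each new sample. This agrees with [1], whose linear algorithm draws a fresh batch in every round. With communication cost $\mathcal C$ per round, `LNRep` finishes at time $T+O(\ell^2+L)\,\mathcal C$.

Unlike `SRPFL`, it revisits its main batch $L$ times. If every revisit is charged in full and speeds are constant, the term $T$ becomes $O(LT)$. This is a constant factor at fixed $\epsilon$ and bounded signal-to-noise ratio. The lower bound holds under either convention, while the sharp constant refers to the first.

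**Contraction Inequality.** The following bound is in the positive semidefinite order, so it applies to all clients at once, including those that contributed no data.

**Theorem 4.2.** *Let $\sigma>0$ and $B^*\in\mathcal B$, and let Assumption 4.1 hold. Fix $\bar\sigma\ge\sigma$ such that $\bar Q=Q((1-\epsilon)n,\bar\sigma)$ satisfies*

$$
M\sigma^2\|\bar Q\|\le\eta^4d\,\bar\sigma^2. \tag{3}
$$

*Then, with probability at least $1-\epsilon$, for all $1\le t\le L$,*

$$
\mathcal E(\hat B^t)\preceq\max\Big\{1+\epsilon,\ \Big(1-\frac\epsilon2\Big)^t\Big(1+\frac{2R^2}{\sigma^2}\Big)\Big\}\,\bar Q .
$$

*In particular, $\mathcal E(\hat B)\preceq(1+\epsilon)\bar Q$.*

The algorithm does not use $\bar\sigma$. There are three useful ways to satisfy (3).

- If $M\le\eta^4d$, then $\bar\sigma=\sigma$ is allowed for every choice of heads, because $\bar Q\preceq I$.
- For any $M$, the choice $\bar\sigma=\sigma$ is allowed if all $n_i\ge2(\sigma^2+R^2)/(\eta^4\lambda_k)$, where $\lambda_k$ is the least eigenvalue of $\frac1M\sum_iw_iw_i^\top$. This follows from (1) and covers the diverse populations of [1].
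- On every instance, $\bar\sigma^2=\sigma^2\max\{1,M/(\eta^4d)\}$ is allowed. A very large population can therefore raise the noise floor, but it does not move the noiseless thresholds.

**Matching Lower Bound.** The next theorem applies to any procedure, including one designed to serve a single client.

**Theorem 4.3.** *Let $\sigma\ge0$ and $d\ge Ck\epsilon^{-6}\log(2n_{\rm tot})$, where $C$ is a large absolute constant. Fix any heads and any budgets. Consider any algorithm that knows the heads, sees all raw samples, and returns a subspace $V$ of dimension at most $\epsilon^2d/16$. If $B^*$ has independent $N(0,1/d)$ entries, then with probability at least $1-\epsilon$,*

$$
B^*\in\mathcal B\qquad\text{and}\qquad\mathcal E(V)\succeq(1-\epsilon)\,Q((1+\epsilon)n,\sigma).
$$

*Consequently, the inequality holds with probability at least $1-\epsilon$ for some fixed $B^*\in\mathcal B$.*

Taking $V$ to be the line through an estimate $\hat\theta_j$ gives the corresponding lower bound on $\|\hat\theta_j-\theta_j\|^2$. Whenever $\bar\sigma=\sigma$ is allowed, the two theorems identify $w_j^\top Qw_j$ as the optimal representation error of client $j$, and $\|Q\|$ as the optimal squared principal angle distance.

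**Personalization Times.** Suppose that the speeds $s_i\ge0$ are constant. For a subspace $U\subseteq\mathbb R^k$, let $s(U)=\sum_{i:w_i\in U}s_i$. For $w_j\neq0$, define

$$
\rho_j=\max_{V\ni w_j}\ \min_{U\subsetneq V}\ \frac{s(V)-s(U)}{\dim V-\dim U},\qquad T_j=\frac d{\rho_j}, \tag{4}
$$

where $U$ and $V$ range over subspaces of $\mathbb R^k$. Let $\kappa\ge1$ bound the $\ell_1$ norm of the coefficients whenever a head is written as a combination of linearly independent heads.

**Theorem 4.4.** *Let the labels be noiseless and $n_i=\lfloor s_iT\rfloor$. Consider the clients $j$ with $w_j\ne0$ and $\rho_j>0$.*

*(a) Given $\tau>0$, run `LNRep` after adding Gaussian label noise of variance*

$$
\sigma^2=\frac{\eta^4\tau}{2M}\Big(\frac{\epsilon}{3\kappa^2}\Big)^{k+1}.
$$

*Suppose that Assumption 4.1 holds, with $n_i>0$ whenever $s_i>0$. With probability at least $1-\epsilon$, every client with $T\ge(1+5\epsilon)T_j$ has $w_j^\top\mathcal E(\hat B)w_j\le\tau$.*

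*(b) If $T\le(1-\epsilon)T_j$, then in the setting of Theorem 4.3 every algorithm has $w_j^\top\mathcal E(V)w_j\ge\gamma_j$ with probability at least $1-\epsilon$. The number $\gamma_j>0$ depends only on the heads, the speeds and $\epsilon$.*

The accuracy and the conditioning affect only the number of rounds and the batch size $m_0$, polynomially in $k\log(3\kappa/\epsilon)+\log(1/\tau)$. They do not affect the threshold.

For example, take three pairwise non-parallel heads in $\mathbb R^2$, with speeds $s_1\ge s_2\ge s_3$. If $s_1\le s_2+s_3$, all three clients finish at time $2d/(s_1+s_2+s_3)$. Otherwise the first finishes at $d/s_1$ and the other two at $d/(s_2+s_3)$. A fast client thus helps the stragglers only until its speed equals their combined speed.

**Corollary 4.5.** *Suppose that $M\ge k$, that any $k$ heads are linearly independent, and that $s_1\ge\dots\ge s_M>0$. Then*

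$$
\max_jT_j=d\,\max_{0\le r<k}\frac{k-r}{\sum_{i>r}s_i}.
$$

*Let the speeds be $m/\mathcal T_i$, where the batch times $\mathcal T_i$ are independent exponential variables of rate $\lambda$, drawn once. For fixed $k$ and $M\to\infty$,*

$$
\max_jT_j=(1+o_P(1))\,\frac{dk}{\lambda mM\log M}.
$$

*Any data-independent schedule of synchronous rounds with one batch per participant, such as that of `SRPFL`, needs time $\Omega_P(dk/(\lambda mM))$ to reach $\|\mathcal E\|<1/3$ in the setting of Theorem 4.3.*

*Remark 4.6.* Some condition like (3) is needed for noisy labels. For equal budgets $m$ and $R,\sigma\asymp1$, condition (3) with $\bar\sigma=\sigma$ reads $\min\{M/d,\,1/(m\lambda_k)\}\ll1$. The minimax lower bound of [6] for the squared angle contains the term $d/(Mm^2\lambda_k^2)$, capped at a constant. This term exceeds the rate with known heads when $m\lambda_k\ll1$ and that rate is small.

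*Remark 4.7.* The exact constants cannot hold for all isotropic sub-Gaussian features. A feature vector that is zero with probability $1/2$, and is $N(0,2I)$ otherwise, doubles every $T_j$.

## Appendix A: Analysis of `LNRep`

We use three standard Gaussian estimates [24, 25].

- **(G1)** If $\Xi$ is an $a\times a'$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$, all unit vectors $v$ satisfy $\big|\|\Xi v\|-\sqrt a\big|\le\sqrt{a'}+t$.
- **(G2)** If an $a\times a'$ matrix has independent centered Gaussian columns with covariances at most $I$, then its norm is at most $\sqrt a+\sqrt{a'}+t$ with probability at least $1-e^{-t^2/2}$.
- **(G3)** If $x\sim N(0,I_d)$ and $A$ is fixed, then $|x^\top Ax-\operatorname{tr}A|\le C\|A\|(\sqrt{dt}+t)$ with probability at least $1-2e^{-t}$.

In this appendix, $C$ and $O(\cdot)$ involve absolute constants that do not depend on $c_0$. An event is *likely* if its complement has probability $O(e^{-5\ell})$ given the past. We use $O(n_{\rm tot}(K+L))$ likely events, so all of them hold with probability $1-O(\eta)$. Assumption 4.1 gives $Kb\le\eta n_i$ whenever $n_i>0$, so no client exceeds its budget.

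Write

$$
S_{n,\sigma}(H)=\frac1d\sum_i\frac{n_iw_iw_i^\top}{\sigma^2+w_i^\top Hw_i}.
$$

**Lemma A.1.** *For $\sigma>0$, equation (1) has a unique positive definite solution. It satisfies $Q\preceq I$, is nonincreasing in $n$, and is nondecreasing in $\sigma$.*

*Proof.* The map $F(H)=(I+S_{n,\sigma}(H))^{-1}$ is continuous and order preserving on positive semidefinite matrices, and $0\prec F(0)\preceq F(H)\preceq I$. Its iterates from $I$ therefore decrease to a positive definite fixed point.

Let $Q$ be any such fixed point, and let $H\succ0$ satisfy $F(H)\preceq H$. Let $\alpha$ be the least number with $Q\preceq\alpha H$. If $\alpha>1$, then

$$
Q\preceq F(\alpha H)\preceq\big(I+S_{n,\sigma}(H)/\alpha\big)^{-1}\prec\alpha F(H)\preceq\alpha H,
$$

which contradicts minimality. Hence $Q\preceq H$. This comparison gives uniqueness. It also gives both monotonicity statements, since $F$ is nonincreasing in $n$ and nondecreasing in $\sigma$. ∎

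The next lemma describes a least squares fit on fresh data.

**Lemma A.2.** *Fix $\theta$ and a subspace $V$ of dimension $v$. Put $r=P_V^\perp\theta$ and $h=\|r\|^2$. Let $\hat\theta\in V$ be the least squares fit on $a\ge C(v+\ell)$ fresh samples $(X,y)$, with residual $\nu$. It is likely that*

$$
\|\hat\theta-\theta\|^2\le h+C(\sigma^2+h)(v+\ell)/a .
$$

*Moreover, $\|\nu\|^2=(\sigma^2+h)\chi^2$, where $\chi^2$ is chi-squared with $a-v$ degrees of freedom, and*

$$
\frac{X^\top\nu}{\|\nu\|}=\frac{\chi\,r}{\sqrt{\sigma^2+h}}+\xi ,
$$

*where, given $\chi$, the vector $\xi$ is centered Gaussian with covariance at most $I$.*

*Proof.* Let $\bar X=[X,z]$ and $u=(r,\sigma)/\sqrt{\sigma^2+h}$. Regard $V$ as an orthonormal basis and put $D=XV$. The matrix $D$, the vector $\bar Xu$, and the restriction of $\bar X$ to the remaining directions are independent standard Gaussians. We have

$$
\hat\theta-P_V\theta=\sqrt{\sigma^2+h}\;VD^+\bar Xu,\qquad \nu=\sqrt{\sigma^2+h}\;P_D^\perp\bar Xu .
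$$

Since $\|D^+\bar Xu\|\le\|P_D\bar Xu\|/\sigma_{\min}(D)$, the first claim follows from (G1). Put $\chi=\|P_D^\perp\bar Xu\|$. The vector $\bar X^\top\nu/\|\nu\|$ vanishes along $V$, has coordinate $\chi$ along $u$, and is an independent standard Gaussian in the remaining directions. Dropping its last coordinate gives the last claim. ∎

We can now show that screening leaves few active clients.

**Lemma A.3.** *With probability $1-O(\eta)$, screening ends with $|\mathcal A|\le M_0$, and every $i\in\mathcal R$ has $\|\hat\theta_i-\theta_i\|^2\le3\eta^2\sigma^2$.*

*Proof.* Let $h_i=\|P_V^\perp\theta_i\|^2$. Since $\dim V\le kK$, it is likely in each application of Lemma A.2 that $|\chi_i^2/b-1|\le\eta^2/4$. A retiring client then has $h_i\le2\eta^2\sigma^2$, and Lemma A.2 gives the claimed accuracy. An uploading client has $h_i\ge\eta^2\sigma^2/2$, and hence $\sigma^2+h_i\le3h_i/\eta^2$.

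Consider a round with $a>M_0$ uploads. By Lemma A.2, their matrix is $A+E$, where $A$ has columns $\chi_iP_V^\perp\theta_i/\sqrt{\sigma^2+h_i}$ and rank at most $k$. The set of uploading clients is determined by the past and the $\chi_i$. So by (G2) it is likely that $\|E\|^2\le C(d+a)$.

Since $\sigma_{k+1}(A+E)\le\|E\|$, the enlarged space $V^+$ satisfies $\|P_{V^+}^\perp A\|\le2\|E\|$. Writing $h_i^+=\|P_{V^+}^\perp\theta_i\|^2$ and summing over the uploading clients, we get

$$
\sum_i\frac{\chi_i^2\,h_i^+}{\sigma^2+h_i}=\|P_{V^+}^\perp A\|_F^2\le4k\|E\|^2 .
$$

Therefore

$$
\frac1a\sum_i\frac{h_i^+}{h_i}\le\frac{Ck(1+d/M_0)}{\eta^2b}\le\frac14 .
$$

At least half of the uploading clients thus have $h_i^+\le h_i/2$.

Each $h_i$ is nonincreasing, starts at most at $2R^2$, and is at least $\eta^2\sigma^2/2$ whenever client $i$ uploads. Hence a client undergoes at most $J=O(\ell)$ such halvings. If the number of uploads stayed above $\max\{M_0,a/2\}$ for $4J+1$ rounds, these $a$ clients would undergo more than $aJ$ halvings, which is impossible. So the number of uploads halves every $O(\ell)$ rounds until it is at most $M_0$. This takes $O(\ell^2)\le K$ rounds. ∎

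From now on we condition on a successful screening. The next lemma shows that $k$ columns retain almost all the information of the retired clients.

**Lemma A.4.** *There is a standard Gaussian matrix $\Xi_0$ such that, with probability $1-O(\eta)$,*

$$
Y_0=\sqrt d\,B^*W_0+\Xi_0+\Delta_0,\qquad\|\Delta_0\|=O(\eta\sqrt d),
$$

*for a matrix $W_0$ satisfying*

$$
W_0W_0^\top\succeq\frac1{d\sigma^2}\sum_{i\in\mathcal R}n_iw_iw_i^\top-C\Big(\eta+\frac M{\eta^3d}\Big)I. \tag{5}
$$

*Proof.* Fix a retired client. Put $r=\theta-\hat\theta$, $\bar r=(r,\sigma)$ and $u=\bar r/\|\bar r\|$. On a fresh batch of size $a$,

$$
\bar X^\top\bar Xu=\chi^2u+\chi P_u^\perp\bar\xi,
$$

where $\chi^2$ is chi-squared with $a$ degrees of freedom and $\bar\xi\sim N(0,I_{d+1})$ is independent of $\chi$. Let $\xi$ consist of the first $d$ coordinates of $\bar\xi$. Then

$$
\hat\theta+\frac1aX^\top(y-X\hat\theta)=\theta+\frac1{\sqrt a}\Big(\|\bar r\|\frac{\chi}{\sqrt a}\,\xi+c\,r\Big),
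\qquad c=\frac{\chi^2-a-\chi\,u^\top\bar\xi}{\sqrt a}.
$$

Here $\mathbb Ec=0$ and $\mathbb Ec^2=3$.

Let $W_{\mathcal R}$ have columns $\sqrt{n_i}\,w_i/\sigma$ for $i\in\mathcal R$, and put $A=B^*W_{\mathcal R}$. The last identity gives

$$
G=A+\Xi D+N,\qquad \sqrt\eta\,G'=\sqrt\eta\,A+F,\qquad F=\Xi'D'+N'.
$$

The matrices $\Xi$ and $\Xi'$ are standard Gaussian and independent of the diagonal matrices $D$ and $D'$. The primed and unprimed variables are independent. By Lemma A.3 and (G1), we may assume $\|D-I\|=O(\eta)$ and $\|D'-I\|=O(\eta^2)$. The columns of $N$ and $N'$ are independent and centered, with expected squared norm $O(\eta^2)$.

Put $W_0=W_{\mathcal R}Z/\sqrt d$ and $\Xi_0=\Xi Z$. Since $Z$ depends only on $G'$, the matrix $\Xi_0$ is standard Gaussian. The matrix $(D-I)Z$ has rank at most $k$ and is independent of $\Xi$, so it is likely that $\|\Xi(D-I)Z\|=O(\eta\sqrt d)$. Also $\mathbb E\|NZ\|_F^2=O(\eta^2k)$, so $\|NZ\|\le\sqrt k\le\eta\sqrt d$ with probability $1-O(\eta^2)$. This proves the decomposition of $Y_0$.

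It remains to prove (5). Let $P$ project onto the span of $B^*$. By Markov's inequality, $\|N'\|\le\sqrt M$ with probability $1-O(\eta^2)$. By (G1) and $k+\ell\le\eta^4d$, we may then assume that $\big|\|P^\perp Fv\|-\sqrt d\big|\le C(\eta^2\sqrt d+\sqrt M)$ for all unit $v$, and that $\|PF\|^2\le C(k+M+\ell)$. With $\Lambda=C(\eta^2d+M/\eta^2)$, this yields

$$
\big|\|P^\perp Fv\|^2-d\big|\le\Lambda\quad\text{for all unit }v,\qquad\|PF\|^2\le\Lambda .
$$

The matrix $\tilde G=\sqrt\eta\,G'$ satisfies $P^\perp\tilde G=P^\perp F$, so $\sigma_{k+1}(\tilde G)^2\le d+\Lambda$. For a unit vector $v$ orthogonal to $Z$, it follows that

$$
\|P\tilde Gv\|^2\le(d+\Lambda)-(d-\Lambda)=2\Lambda .
$$

Hence $\sqrt\eta\,\|Av\|\le\|P\tilde Gv\|+\|PFv\|\le3\sqrt\Lambda$. We conclude that $\|W_{\mathcal R}(I-ZZ^\top)\|^2\le C\Lambda/\eta$, which is (5). ∎

We next handle the reuse of the main batch.

**Lemma A.5.** *There are independent vectors $\xi_i^s\sim N(0,I_d)$, for $i\in\mathcal A$ and $0\le s<L$, independent of the compression step, such that with probability $1-O(\eta)$ every upload has the form*

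$$
g_i^t=a_i^t\,\theta_i+\sum_{s\le t}\omega_{is}^t\,\xi_i^s+\delta_i^t,
$$

*where*

$$
\sum_s(\omega_{is}^t)^2=1,\qquad
\|\delta_i^t\|^2\le\frac{C\ell^2}{\eta^3},\qquad
(a_i^t)^2\ge\frac{(1-C\eta)\,n_i}{\sigma^2+w_i^\top\mathcal E(\hat B^t)w_i}.
$$

*The coefficients may depend on the vectors $\xi_i^s$.*

*Proof.* We drop the client index. Let $\bar X=[X,z]$ describe the main batch, and put $\bar r^t=(\theta-\hat\theta^t,\sigma)$. Then $y-X\hat\theta^t=\bar X\bar r^t$. Let $u^0,u^1,\dots$ be the Gram–Schmidt vectors of $\bar r^0,\bar r^1,\dots$, and let $o^0,o^1,\dots$ be those of the residuals. Write $U$ and $O$ for the frames constructed so far.

*Step 1: the main batch.* Let the history consist of the screening and compression data, the auxiliary batches drawn so far, and the vectors $\bar Xu^s$ and $\bar X^\top o^s$ exposed so far for every active client. The history determines all messages sent so far. We maintain the following invariant: $P_O^\perp\bar XU=0$, and given the history, the matrices $P_O^\perp\bar XP_U^\perp$ of the active clients are independent standard Gaussian maps from $U^\perp$ to $O^\perp$.

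After the head update, $\bar r^t$ is determined by the history. If it lies in the span of $U$, nothing new is exposed. Otherwise $P_O^\perp\bar Xu^t$ is a standard Gaussian in $O^\perp$. Its direction is $o^t$, and its length $\chi^t$ is a chi variable with between $p-L$ and $p$ degrees of freedom.

The vector $\bar X^\top o^t$ vanishes along the earlier $u^s$ and has coordinate $\chi^t$ along $u^t$. In the remaining directions it is a standard Gaussian, independent of the history and of $\bar Xu^t$. The block of $\bar X$ orthogonal to both enlarged frames is again an independent Gaussian, so the invariant persists.

Complete the Gaussian part of $\bar X^\top o^t$ with independent coordinates along the enlarged frame $U$. This produces $\bar\xi^t\sim N(0,I_{d+1})$, independent of the past, with

$$
\bar X^\top o^t=\sqrt p\,u^t+\bar\xi^t+\zeta^t,\qquad\zeta^t=(\chi^t-\sqrt p)\,u^t-P_U\bar\xi^t. \tag{6}
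$$

It is likely that $\|\zeta^t\|^2\le C(L+\ell)$. In a round with no new direction, we draw an independent $\bar\xi^t$ and give it coefficient zero. Let $\xi^t$ consist of the first $d$ coordinates of $\bar\xi^t$.

*Step 2: the fresh batch.* Write $\bar r^t=U\beta$. The matrix $\bar X'U$ is standard Gaussian, since $\bar X'=[X',z']$ is fresh. The vectors $\bar r^s$ that are not skipped are obtained from $U$ by a triangular map with positive diagonal. Hence the QR factorization of $\bar X'U$ is $O'\Psi$, with the same $O'$ as in (2), and $\hat\beta=\Psi\beta/\sqrt q$.

By Bartlett's decomposition, the entries of $\Psi$ above the diagonal are independent standard Gaussians, and its diagonal entries are chi variables with between $q-L$ and $q$ degrees of freedom. So it is likely that $\|\Psi-\sqrt q\,I\|\le C\sqrt{L+\ell}$, which gives

$$
\|\hat\beta-\beta\|\le C\sqrt{(L+\ell)/q}\;\|\beta\|\le\eta\|\beta\| .
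$$

*Step 3: the upload.* By (6),

$$
\bar X^\top O\hat\beta=\sqrt p\,\bar r^t+\sqrt p\,U(\hat\beta-\beta)+\sum_s\hat\beta_s(\bar\xi^s+\zeta^s).
$$

Substitute the first $d$ coordinates into (2). This gives the stated form, with $a^t=\sqrt p/\|\hat\beta\|$ and $\omega^t=\hat\beta/\|\hat\beta\|$. The remainder satisfies

$$
\|\delta^t\|^2\le C(L+\ell)(p/q+L)\le C\ell^2/\eta^3,
$$

because $p/q\le4L/\eta$ and $L\le\ell/\eta$. Finally, Lemma A.2 applied to the head update gives

$$
\|\beta\|^2=\|\bar r^t\|^2\le(1+\eta)\big(\sigma^2+w^\top\mathcal E(\hat B^t)w\big),
$$

and the bound on $a^t$ follows. ∎

The last ingredient is deterministic. It needs no spectral gap and no independence between $W$ and $E$.

**Lemma A.6.** *Let $Y=B^*W+E$, and suppose that $J=[B^*,E]$ satisfies $\|J^\top J-I\|\le\delta\le1/2$. If $\hat B$ consists of the top $k$ left singular vectors of $Y$, then*

$$
\mathcal E(\hat B)\preceq(1+C\delta)\,(I+WW^\top)^{-1}.
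$$

*Proof.* Put $D=(I+WW^\top)^{1/2}B^{*\top}$. It suffices to show that $\|Du\|^2\le(1+C\delta)\|u\|^2$ for all $u\perp\hat B$. For any $u$, write $J^\top u=(f,g)$. Then

$$
\|Du\|^2=\|f\|^2+\|W^\top f\|^2,\qquad Y^\top u=W^\top f+g .
$$

Split $u\perp\hat B$ as $u_1+u_2$, with $u_1$ orthogonal to the range of $Y$ and $u_2$ in that range. For $u_1$ we have $W^\top f=-g$, so

$$
\|Du_1\|^2=\|J^\top u_1\|^2\le(1+\delta)\|u_1\|^2 .
$$

If $Y$ has at most $k$ columns, then $u_2=0$. Otherwise $u_2=Yv$, where $v$ lies in the span of the right singular vectors of index greater than $k$. Every vector $v'$ satisfies

$$
\|Yv'\|^2=\|J(Wv',v')\|^2\ge(1-\delta)(\|Wv'\|^2+\|v'\|^2),
$$

while $\sigma_{k+1}(Y)^2\le\|E\|^2\le1+\delta$. The squared singular values of index greater than $k$ therefore lie in $[1-\delta,1+\delta]$. It follows that

$$
\|Y^\top Yv-v\|\le\delta\|v\|,\qquad\|Wv\|^2\le4\delta\|v\|^2,\qquad\|v\|^2\le2\|u_2\|^2 .
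$$

Now $J^\top u_2=J^\top J(Wv,v)$ is within $O(\delta\|v\|)$ of $(Wv,v)$. For $u_2$ we thus have $\|f\|=O(\sqrt\delta\,\|v\|)$ and $\|W^\top f\|=\|Y^\top Yv-g\|=O(\delta\|v\|)$. Hence $\|Du_2\|^2\le C\delta\|u_2\|^2$.

By the triangle and Cauchy–Schwarz inequalities, $\|Du\|^2\le(1+\delta+C\delta)(\|u_1\|^2+\|u_2\|^2)$. ∎

**Proof of Theorem 4.2.** Let $\Xi_*$ collect the columns of $\Xi_0$ and all the vectors $\xi_i^s$. It is a standard Gaussian matrix with at most $k+M_0L=O(\eta^2d)$ columns. By (G1), applied to $\Xi_*$ and to its projection onto the span of $B^*$, it is likely that $J_*=[B^*,\Xi_*/\sqrt d]$ satisfies $\|J_*^\top J_*-I\|=O(\eta)$.

By Lemmas A.4 and A.5, the server's matrix in round $t$ is $\sqrt d\,(B^*W+E)$, where

$$
W=\big[\,W_0,\ (a_i^tw_i/\sqrt d)_{i\in\mathcal A}\,\big],\qquad E=(\Xi_*\Omega+\Delta)/\sqrt d .
$$

Here $\Omega$ is block diagonal with orthonormal columns, and

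$$
\|\Delta\|^2\le C\eta^2d+CM_0\ell^2/\eta^3=O(\eta^2d).
$$

So $[B^*,E]$ satisfies the hypothesis of Lemma A.6 with $\delta=O(\eta)$, whatever the dependence between $\Omega$ and $\Xi_*$. Writing $H_t=\mathcal E(\hat B^t)$, we obtain

$$
H_{t+1}\preceq(1+C\eta)\Big(I+W_0W_0^\top+\frac1d\sum_{i\in\mathcal A}\frac{n_iw_iw_i^\top}{\sigma^2+w_i^\top H_tw_i}\Big)^{-1}. \tag{7}
$$

Multiply (5) by $\sigma^2/\bar\sigma^2\le1$. Using (3) and $\bar Q\preceq I$, we get

$$
W_0W_0^\top\succeq\frac1{d\bar\sigma^2}\sum_{i\in\mathcal R}n_iw_iw_i^\top-C\eta\,\bar Q^{-1}. \tag{8}
$$

Let $\bar S=S_{n,\bar\sigma}(\bar Q)$, so that $\bar Q^{-1}=I+(1-\epsilon)\bar S$. Suppose that $\alpha_t\ge1$ satisfies

$$
\sigma^2+w_i^\top H_tw_i\le\alpha_t\,(\bar\sigma^2+w_i^\top\bar Qw_i)\qquad\text{for all }i. \tag{9}
$$

This holds at $t=0$ with $\alpha_0=1+2R^2/\sigma^2$. Put $\alpha'=\max\{1,(1-\epsilon)\alpha_t\}\le\alpha_t$. By (8), (9) and $W_0W_0^\top\succeq W_0W_0^\top/\alpha_t$, the matrix inverted in (7) is at least

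$$
I+\frac{\bar S-C\eta\,\bar Q^{-1}}{\alpha_t}\succeq\frac{1-C\eta}{\alpha'}\,\bar Q^{-1}.
$$

For sufficiently small $c_0$, this gives $H_{t+1}\preceq(1+\epsilon/2)\alpha'\bar Q\preceq\alpha_{t+1}\bar Q$, where

$$
\alpha_{t+1}=\max\{1+\epsilon/2,\ (1-\epsilon/2)\alpha_t\}.
$$

In particular (9) holds at $t+1$, and the contraction inequality follows by induction. The choice of $L$ gives $(1-\epsilon/2)^L\alpha_0\le1$. The total failure probability is $O(\eta)\le\epsilon$. ∎

## Appendix B: The Lower Bound

When the heads are known, the posterior of $B^*$ is Gaussian. We first bound its covariance. For a $kd\times kd$ matrix $G$ with $d\times d$ blocks $G_{jl}$, let $\Phi(G)$ be the $k\times k$ matrix with entries $\operatorname{tr}(G_{jl})/d$.

**Lemma B.1.** *Let $d$ be as in Theorem 4.3, and let $v_a\in\mathbb R^k$ for $a=1,\dots,n_{\rm tot}$. Put*

$$
\hat v_a=\frac{v_a}{\sqrt{1+\|v_a\|^2}},\qquad\Sigma=\frac1d\sum_a\hat v_a\hat v_a^\top,\qquad A=I-\Sigma,
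$$

*and assume $A\succeq\frac\epsilon2I$. For independent $x_a\sim N(0,I_d)$, let $\phi_a=v_a\otimes x_a/\sqrt d$ and*

$$
G=\Big(A\otimes I_d+\sum_a\phi_a\phi_a^\top\Big)^{-1}.
$$

*Then $\Phi(G)\succeq(1-\epsilon/2)I$ with probability at least $1-\epsilon/4$.*

*Proof.* Put $H=\Phi(G)$, $\bar H=\mathbb EH$ and $\Gamma=2/\epsilon$. Let $G^{(a)}$ be defined like $G$ with the $a$-th term omitted. Both $G$ and $G^{(a)}$ have norm at most $\Gamma$.

*Step 1: concentration.* By the Sherman–Morrison formula, $G^{(a)}-G\succeq0$ and

$$
\|\Phi(G^{(a)})-H\|_F\le\frac1d\operatorname{tr}(G^{(a)}-G)\le\frac\Gamma d\cdot\frac{\phi_a^\top G^{(a)}\phi_a}{1+\phi_a^\top G^{(a)}\phi_a}=\frac\Gamma d\,\phi_a^\top G\phi_a .
$$

The numbers $\phi_a^\top G\phi_a$ lie in $[0,1]$ and sum to at most $kd$. The Efron–Stein inequality, applied to each entry, gives

$$
\mathbb E\|H-\bar H\|_F^2\le\sum_a\mathbb E\|\Phi(G^{(a)})-H\|_F^2\le\Gamma^2k/d. \tag{10}
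$$

*Step 2: an exact identity.* Let $H_a$ have entries $x_a^\top G^{(a)}_{jl}x_a/d$. Apply $\Phi$ to $I=G(A\otimes I)+\sum_aG\phi_a\phi_a^\top$ and use Sherman–Morrison again. This gives

$$
I=HA+\frac1d\sum_a\omega_aH_a\hat v_a\hat v_a^\top,\qquad\omega_a=\frac{1+\|v_a\|^2}{1+v_a^\top H_av_a}. \tag{11}
$$

*Step 3: a forbidden interval.* Let $\mu$ be the least eigenvalue of $\bar H$, with deterministic unit eigenvector $u$. Put $\delta=C'\Gamma\sqrt{k\log(2n_{\rm tot})/d}$ for a large absolute constant $C'$. The assumption on $d$ gives $\delta\le\epsilon^2/104$.

We have $\mathbb E[H_a\mid G^{(a)}]=\Phi(G^{(a)})$, which is within $\Gamma/d$ of $H$. By (10), (G3) and a union bound, with positive probability $\|H-\bar H\|\le\delta$ and, for all $a$,

$$
|u^\top(H_a-H)v_a|\le\frac{\delta}{\sqrt k}\|v_a\|,\qquad|v_a^\top(H_a-H)v_a|\le\delta\|v_a\|^2 .
$$

Fix such an outcome, and suppose that $\mu\in[1/2,1]$. Then $0<\omega_a\le1/(\mu-2\delta)\le3$.

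Evaluate the quadratic form of (11) at $u$. The first term is at most $\mu\,u^\top Au+\delta$. In the sum, write $H_a=\bar H+(H-\bar H)+(H_a-H)$. The three resulting contributions are at most

$$
\frac{\mu}{\mu-2\delta}\,u^\top\Sigma u\le u^\top\Sigma u+6\delta,\qquad3\delta,\qquad\frac{3\delta}{\sqrt k}\sqrt{\operatorname{tr}\Sigma\cdot u^\top\Sigma u}\le3\delta,
$$

where the last bound uses Cauchy–Schwarz. Since $A+\Sigma=I$, we obtain $(1-\mu)\,u^\top Au\le13\delta$. Therefore $1-\mu\le26\delta/\epsilon\le\epsilon/4$. This shows that $\mu\notin[1/2,\,1-\epsilon/4)$.

*Step 4: continuity.* Replace every $v_a$ by $tv_a$ with $t\in[0,1]$, and redefine $\Sigma$, $A$ and $G$ accordingly. The matrix $\Sigma$ can only decrease, so Step 3 applies for every $t$. The function $\mu(t)$ is continuous by bounded convergence, and $\mu(0)=1$. Hence $\mu(1)\ge1-\epsilon/4$.

Finally, (10) and Markov's inequality give $\mathbb P(\|H-\bar H\|>\epsilon/4)\le64k/(\epsilon^4d)\le\epsilon/4$. ∎

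**Proof of Theorem 4.3.** By conditioning on the algorithm's internal randomness, we may take it to be deterministic. We first treat $\sigma>0$, with failure probability at most $\epsilon/2$.

Let $Q=Q((1+\epsilon)n,\sigma)$. For a sample $a$ of client $i$, put $v_a=Q^{1/2}w_i/\sigma$. Conjugating (1) by $Q^{1/2}$ gives $I=Q+(1+\epsilon)\Sigma$. Hence $A=I-\Sigma$ satisfies both $A\succeq Q$ and $A\succeq\frac\epsilon2I$.

Let $\Theta=\sqrt d\,B^*Q^{-1/2}$. Its vectorization has prior precision $Q\otimes I_d$, and

$$
y_a/\sigma=\phi_a^\top\operatorname{vec}\Theta+z_a .
$$

Reveal in addition $\Theta(A-Q)^{1/2}$ plus an independent standard Gaussian matrix. Given all observations, $\Theta=\bar\Theta+Z$, where $\bar\Theta$ is known and $\operatorname{vec}Z\sim N(0,G)$, with $G$ as in Lemma B.1.

Let $\Pi$ project onto the orthogonal complement of $V+\operatorname{range}\bar\Theta$. This projector is determined by the observations, and

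$$
Q^{-1/2}\mathcal E(V)Q^{-1/2}=\frac1d\Theta^\top P_V^\perp\Theta\succeq\frac1dZ^\top\Pi Z .
$$

For a unit vector $u$, the covariance of $Zu$ has norm at most $2/\epsilon$ and trace $d\,u^\top\Phi(G)u$. On the event of Lemma B.1, the conditional mean of $Z^\top\Pi Z/d$ is therefore at least

$$
\Big(1-\frac\epsilon2-\frac{2(\dim V+k)}{\epsilon d}\Big)I\succeq\Big(1-\frac{3\epsilon}4\Big)I .
$$

Apply (G3) on a $1/4$-net of the unit sphere of $\mathbb R^k$. It shows that $Z^\top\Pi Z/d$ is within $\epsilon/4$ of its conditional mean, except with probability $2\cdot9^ke^{-c\epsilon^4d}\le\epsilon/8$. By (G1), $B^*\in\mathcal B$ except with probability $\epsilon/8$. Together with Lemma B.1, this proves the case $\sigma>0$.

Now let $\sigma=0$. By the theorems of Lusin and Tietze, there is a continuous symmetric-matrix-valued function $\psi(X,y)$ that equals $P_V$ with probability at least $1-\epsilon/2$. For $\sigma'>0$, let $V_{\sigma'}$ be spanned by the eigenvectors of $\psi(X,y+\sigma'z)$ with eigenvalue above $1/2$. If this space exceeds the allowed dimension, replace it by $\{0\}$.

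The noisy case applies to $V_{\sigma'}$. By the reverse Fatou lemma, with probability at least $1-\epsilon/2$ its conclusion holds for infinitely many $\sigma'\in\{1,1/2,1/3,\dots\}$. On the event $\psi(X,y)=P_V$, we have $P_{V_{\sigma'}}\to P_V$. Passing to the limit proves the claim.

The statement for a fixed $B^*$ follows by averaging over the prior. ∎

## Appendix C: Personalization Times

Write $Q=Q(n,\sigma)$ and $e_i=w_i^\top Qw_i$. Conjugate (1) by $Q^{1/2}$ and take the trace against an orthogonal projector $\Pi$ on $\mathbb R^k$. This gives

$$
\operatorname{rank}\Pi=\operatorname{tr}(\Pi Q)+\sum_i\frac{n_i}d\cdot\frac{\|\Pi Q^{1/2}w_i\|^2}{\sigma^2+e_i}. \tag{12}
$$

Both directions of the threshold follow from this identity.

**Lemma C.1.** *Let $n=Ts$.*

*(i) If $T\ge(1+\epsilon)T_j$, then $w_j^\top Q(n,\sigma)w_j\le(3\kappa^2/\epsilon)^{k+1}\sigma^2$ for all $\sigma>0$.*

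*(ii) The space $V=\ker Q(n,0)$ satisfies $T\,(s(V)-s(U))\ge d\,(\dim V-\dim U)$ for every subspace $U\subsetneq V$. In particular, $T<T_j$ implies $w_j^\top Q(n,0)w_j>0$.*

*Proof.* (i) Let $V$ attain the maximum in (4). Since $\rho_j>0$, the heads that lie in $V$ span it. We construct a basis of $V$ from heads with small $e_i$.

Suppose we have chosen linearly independent heads spanning $U\subsetneq V$, each with $e_i\le a^2$, where $a\ge\sigma$. Complete them to a basis of $V$ with $r=\dim V-\dim U$ further heads, and let $U'$ be the span of these further heads. Let $\Pi$ project onto $Q^{1/2}U'$.

For any head $w_i\in V$, expansion in this basis shows that $Q^{1/2}w_i$ is within $\kappa a$ of $Q^{1/2}U'$. Hence $\|\Pi Q^{1/2}w_i\|^2\ge e_i-\kappa^2a^2$, and (12) gives

$$
r\ge\sum_{i:\,w_i\in V\setminus U}\frac{n_i}d\cdot\frac{e_i-\kappa^2a^2}{e_i+\sigma^2}.
$$

The weights $n_i/d$ in this sum add up to at least $(1+\epsilon)r$. So one of the fractions is at most $1/(1+\epsilon)$. For the corresponding head,

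$$
\epsilon e_i\le(1+\epsilon)\kappa^2a^2+\sigma^2\le3\kappa^2a^2 .
$$

Add this head to the chosen ones and replace $a^2$ by $3\kappa^2a^2/\epsilon$.

Starting from $U=\{0\}$ and $a=\sigma$, after at most $k$ steps we have a basis of $V$ whose members satisfy $e_i\le(3\kappa^2/\epsilon)^k\sigma^2$. Expanding $w_j$ in this basis costs a further factor $\kappa^2$.

(ii) As $\sigma\downarrow0$, the $\dim V$ smallest eigenvalues of $Q(n,\sigma)$ tend to zero. Let $E_\sigma$ be the span of corresponding eigenvectors, and let $\Pi$ project onto $E_\sigma\cap(Q^{1/2}U)^\perp$. Then $\operatorname{rank}\Pi\ge\dim V-\dim U$ and $\|\Pi Q^{1/2}\|\to0$.

Consider the right side of (12). The trace tends to zero. The terms with $w_i\in U$ vanish. The terms with $w_i\notin V$ tend to zero, because $e_i\ge w_i^\top Q(n,0)w_i>0$. Each remaining term is at most $n_i/d$. This proves the inequality. If $w_j\in V$, it gives $\rho_j\ge d/T$, that is, $T\ge T_j$. ∎

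**Proof of Theorem 4.4.** For (a), take $\bar\sigma^2=M\sigma^2/\eta^4$, which satisfies (3). The assumptions give $n_i\ge(1-\epsilon)s_iT$ for all $i$. If $T\ge(1+5\epsilon)T_j$, then coordinatewise

$$
(1-\epsilon)n\ge(1-\epsilon)^2(1+5\epsilon)\,T_js\ge(1+\epsilon)\,T_js .
$$

On the event of Theorem 4.2, Lemmas A.1 and C.1(i) give, for all such $j$,

$$
w_j^\top\mathcal E(\hat B)w_j\le(1+\epsilon)(3\kappa^2/\epsilon)^{k+1}\bar\sigma^2\le\tau .
$$

For (b), we have $(1+\epsilon)n\le(1-\epsilon^2)T_js$. Theorem 4.3 and Lemma A.1 give the claim with

$$
\gamma_j=(1-\epsilon)\,w_j^\top Q\big((1-\epsilon^2)T_js,\,0\big)\,w_j .
$$

This number is positive by Lemma C.1(ii). It does not depend on $d$, because (1) involves only the ratios $n_i/d$ and $T_j/d=1/\rho_j$. ∎

**Proof of Corollary 4.5.** Let $\rho^*$ be the inner minimum in (4) for $V=\mathbb R^k$. Then $\rho_j\ge\rho^*$ for every $j$. Conversely, if $T>\max_jT_j$, then Lemma C.1(i), applied with a sufficiently small $\epsilon$, gives $Q(Ts,0)=0$. Part (ii) then gives $T\rho^*\ge d$. Hence $\max_jT_j=d/\rho^*$.

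A subspace of dimension $r<k$ contains at most $r$ heads, and its total speed is largest when it is spanned by the $r$ fastest. This proves the first formula.

The variables $1/(\lambda\mathcal T_i)$ have tail asymptotic to $1/x$. Truncation at $M\log M$ and Chebyshev's inequality show that their sum is $(1+o_P(1))M\log M$. Their maximum is $O_P(M)$, so removing fewer than $k$ terms does not change this estimate. The second formula follows.

Finally, a synchronous round with $r$ participants uses $rm$ samples and lasts at least the $r$-th order statistic $\mathcal T_{(r)}$. By Rényi's representation, $\mathcal T_{(r)}\ge(E_1+\dots+E_r)/(\lambda M)$ for independent standard exponential variables $E_i$. The strong law of large numbers then gives $\max_r r/\mathcal T_{(r)}=O_P(\lambda M)$. Such a schedule therefore uses $O_P(\lambda mM)$ samples per unit time.

Taking $\Pi=I$ in (12) gives

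$$
\operatorname{tr}Q((1+\epsilon)n,\sigma)\ge k-(1+\epsilon)n_{\rm tot}/d .
$$

By Theorem 4.3, as long as $n_{\rm tot}\le dk/4$, we have $\|\mathcal E\|\ge(1-\epsilon)/2>1/3$ with probability at least $1-\epsilon$. Reaching a smaller error thus takes time $\Omega_P(dk/(\lambda mM))$. ∎
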